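# Optimal Liquidation with Limit Orders Drives Large Balanced Portfolios to the Minimum-Variance Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Guéant, Lehalle and Fernandez-Tapia, a trader who must sell everything follows a trading curve that does not depend on the liquidity scale of the stock. We ask what, then, decides which stocks he keeps when he holds several. We consider a CARA trader, exponential execution intensities with a common decay parameter, and a positive definite covariance matrix. The initial portfolio is *balanced*: it has $O(n)$ lots, including of order $n$ lots of each constituent of the long-only minimum-variance portfolio $\pi$. We prove that, as $n\to\infty$, the optimal inventory at times $1/n\ll t\ll1$ is equivalent to $L\pi/t$. The constant $L$ is explicit and does not depend on the liquidity scales, drifts, horizon or terminal costs. Near this direction we give a closed-form approximation of the optimal strategy, with an error bound. If moreover every stock left out of $\pi$ has a beta strictly above one, the inventory converges in total variation, at positive times, to a process that does not depend on the initial portfolio. We find the exact worst-case time scale on which this loss of memory occurs.

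## Introduction

The classical theory of optimal execution, which goes back to Almgren and Chriss [1], balances price risk against execution costs. With quadratic costs and no drift, the trading curve of a basket is linear in the initial position, and its shape depends on the liquidity of each stock. Correlations also govern the use of dark pools, as shown by Kratz and Schöneborn [11].

A second line of work, built on the liquidity model of Avellaneda and Stoikov [2], lets the trader post limit orders. Bayraktar and Ludkovski [4] treated a risk-neutral seller. Guéant, Lehalle and Fernandez-Tapia [8] included price risk and reduced the problem to linear differential equations. Recent single-stock extensions add signals [16] and passive market impact [3]. For several stocks, Guéant and Lehalle [7] proved a verification theorem. For the related market-making problem, Bergault, Evangelista, Guéant and Vieira [5] obtained closed-form proxies by replacing the Hamiltonians with quadratic functions. To our knowledge, no result describes the portfolio that the optimal limit-order strategy holds along the way.

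Our starting point is Proposition 4 of [8]: when the terminal cost tends to infinity, the trading curve does not depend on the scale $A$ of the execution intensity. The same holds for a basket. These scales therefore cannot decide which stocks are sold first, and one may ask what does.

For large balanced portfolios and a common intensity decay, we show that the covariance matrix decides alone. The trader first turns his position into a multiple of the long-only minimum-variance portfolio, and then sells that portfolio. Under a nondegeneracy condition, the other stocks run out in decreasing order of their betas, and the law of the inventory forgets both the size and the composition of the initial position.

The closest mathematical results concern chains that come down from infinity, such as Kingman's coalescent [10], whose fluctuations were found by Griffiths [6]. Kyprianou, Peñaloza and Rogers [12] proved convergence of the type proportions for a multi-type coalescent with explicit rates. Our rates are known only through the solution of a control problem. O'Connell [13, Theorem 2.3] constructed a unique entrance law from infinity for a chain attached to the quantum Toda lattice. Up to a constant time change, that chain is our infinite-horizon inventory when the covariance is a Cartan matrix of type $A$, and his proof uses exact formulae specific to that matrix. We treat general covariance matrices and obtain the time scale of convergence. Unlike him we need a condition on the initial position, and we show that some condition is necessary.

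Section 1 describes the model. Section 2 deals with the optimal quotes and Section 3 with the inventory. Sections 4 and 5 discuss examples and the role of the parameters. Proofs are in the Appendix.

## 1. Setup of the model

A trader holds $q_0\in\mathbb N^d$ lots of $d$ stocks. The vector $S$ of reference prices is a Brownian motion with drift $\mu$ and positive definite covariance matrix $\Sigma$. As long as he holds stock $i$, he offers one lot at the price $S^i_t+\delta^i_t$, and this order is filled with intensity $A_ie^{-k\delta^i_t}$. Writing $q_t$ for his inventory and $X_t$ for his cash, he maximizes
$$\mathbb E\left[-\exp\left(-\gamma\,(X_T+q_T\cdot(S_T-b))\right)\right]$$
over predictable quotes bounded from below. Here $A_i,k,\gamma>0$, and $b\in\mathbb R_+^d$ is the vector of terminal costs. For $d=1$ this is the model of [8].

The parameter $k$ is the same for all stocks throughout the paper. If stock $i$ has decay $k_i$ with respect to the price of one share, this amounts to using lot sizes proportional to the $k_i$.

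We write $|x|=\sum_i|x_i|$ and denote by $(e_i)$ the canonical basis. Let $\pi$ minimize $x'\Sigma x$ over $\{x\ge0,\ |x|=1\}$, and put
$$v=\pi'\Sigma\pi,\qquad \beta_i=\frac{(\Sigma\pi)_i}{v},\qquad L=\frac{2}{\gamma(k+\gamma)v}.$$
Let $I$ be the support of $\pi$ and $J$ its complement. The number $\beta_i$ is the beta of stock $i$ with respect to $\pi$. The optimality conditions for $\pi$ read $\beta_i=1$ on $I$ and $\beta_j\ge1$ on $J$.

## 2. Optimal quotes

### 2.1 Hamilton-Jacobi-Bellman equation

Set $g=1+\gamma/k$, $\eta_i=A_i\,g^{-(1+k/\gamma)}$ and $R(q)=\frac{k\gamma}2q'\Sigma q-k\mu\cdot q$. The next statement is not new. It combines the change of variables of [8] with the verification theorem of [7, Appendix A].

**Proposition 1 (The linear system).** *Let $w$ solve*
$$\dot w_q=R(q)w_q-\sum_i\eta_iw_{q-e_i},\qquad w_q(T)=e^{-kb\cdot q},\qquad q\in\mathbb N^d,\tag{1}$$
*with $w_q=0$ for $q\notin\mathbb N^d$. The value function is $-e^{-\gamma(x+q\cdot s)}w_q(t)^{-\gamma/k}$. The optimal quotes (for $q_i>0$) and the resulting intensities are*
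$$\delta^{i*}(t,q)=\frac1k\ln\frac{A_i}{\Lambda_i(t,q)},\qquad \Lambda_i(t,q)=g\,\eta_i\frac{w_{q-e_i}(t)}{w_q(t)}.$$

From now on $(q_t)_{t<T}$ is the Markov chain with these intensities. As in [8], we also allow the limits $b_i=+\infty$, with $0\cdot\infty=0$. If all the $b_i$ are infinite, then $w_q/\prod_i\eta_i^{q_i}$ does not depend on $A$, and neither does the law of the inventory.

### 2.2 Large inventories

Let $K=\mathrm{diag}(\pi)\Sigma/v$. The block $K_{II}$ is similar to a positive definite matrix and fixes $\pi_I$. Its smallest eigenvalue $\nu$ therefore lies in $(0,1]$. Put $\Omega=(\mathrm{Id}+8K_{II})^{1/2}$ and define a $d\times d$ matrix $P$ by
$$P_{II}=\tfrac12(\mathrm{Id}+\Omega),\qquad P_{JJ}=\mathrm{diag}(2\beta_j-1),\qquad P_{JI}=0,$$
$$P_{Ij}=2\left(P_{II}+2(\beta_j-1)\mathrm{Id}\right)^{-1}K_{Ij},\qquad j\in J.$$

**Theorem 1 (Optimal intensities near the minimum-variance direction).** *For each $T'<T$ there is a constant $C$ such that, for $t\le T'$, $|q|\ge2$ and $x=q/|q|$,*
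$$\left|\frac{L}{|q|^2}\Lambda(t,q)-\pi-P(x-\pi)\right|\le C\left(|x-\pi|^2+\frac{\ln^2|q|}{|q|}\right).$$

For $i\in I$, $x$ close to $\pi$ and $|q|$ large, we obtain, with an error of the same order,
$$\delta^{i*}(t,q)\approx\frac1k\ln\frac{A_iL}{|q|^2\left(\pi_i+(P(x-\pi))_i\right)}.$$
This formula requires one quadratic program and one matrix square root, whereas (1) has $\prod_i(q_i+1)$ equations. The next section shows that the optimal strategy brings the inventory into the region where it applies.

## 3. The trading curve of a large portfolio

We call a sequence of initial portfolios $(q_0^n)$ *balanced* if, for some $\varepsilon>0$ and all large $n$,
$$|q_0^n|\le n/\varepsilon\qquad\text{and}\qquad q_0^{n,i}\ge\varepsilon n\quad\text{for all }i\in I.$$
The proportions need not converge. All other parameters are fixed, and $q^n_t$ denotes the optimal inventory.

### 3.1 Composition

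**Theorem 2 (Convergence to the minimum-variance portfolio).** *Let $(q^n_0)$ be balanced. If $t_n\to0$ and $nt_n\to\infty$, then*
$$\mathbb E\left|t_nq^n_{t_n}-L\pi\right|\to0.$$

The intuition is as follows. The selling intensity of stock $i$ decays at a relative rate close to $\gamma(k+\gamma)(\Sigma q)_i$, which is proportional to its marginal risk. Stocks that keep a positive weight must decay at the same rate, and the others at least as fast. These are the optimality conditions for $\pi$.

### 3.2 Loss of memory

In this subsection we assume that
$$\beta_j>1\quad\text{for all }j\in J.\tag{H}$$
This holds for almost every $\Sigma$, and always when $\pi$ has full support. Define
$$\omega=\min\left(\sqrt{1+8\nu},\ \min_{j\in J}(2\beta_j-1)\right)\in(1,3],\qquad \tau_n=n^{-(1-1/\omega)}.$$
We write $d_{TV}$ for the total variation distance between laws.

**Theorem 3 (A universal inventory process).** *Assume (H).*

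*(i) There is a process $(q^\infty_t)_{0<t<T}$ such that, for every balanced sequence and every $t\in(0,T)$, the path $(q^n_r)_{t\le r<T}$ converges in total variation to $(q^\infty_r)_{t\le r<T}$. The trading curves $\mathbb E[q^n_t]$ converge to $\mathbb E[q^\infty_t]$, and $t\,\mathbb E[q_t^\infty]\to L\pi$ as $t\to0$.*

*(ii) For every balanced sequence, if $t_n\to0$ and $t_n/\tau_n\to\infty$, then $d_{TV}(q^n_{t_n},q^\infty_{t_n})\to0$. Moreover, $\sqrt{t_n}\,(q^n_{t_n}-L\pi/t_n)$ converges in law to a centered Gaussian vector in $\mathbb R^I$ with covariance $L\,\Omega^{-1}\mathrm{diag}(\pi_I)$.*

*(iii) There are two balanced sequences $(q^n_0)$ and $(\tilde q^n_0)$ such that $d_{TV}(q^n_{t_n},\tilde q^n_{t_n})\to1$ whenever $t_n/\tau_n\to0$.*

There are thus two time scales. The composition approaches $\pi$ on the scale $1/n$. The exact inventory can still reveal the initial portfolio until the much later time $\tau_n$.

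**Proposition 2 (Order in which stocks run out).** *Assume (H). Let $(q_0^n)$ be balanced, and let $j\in J$ satisfy $q_0^{n,j}\ge\varepsilon n$. Put $\tau_{n,j}=n^{-(1-1/(2\beta_j-1))}$. Then $\mathbb P(q^{n,j}_{t_n}>0)$ tends to $1$ if $t_n/\tau_{n,j}\to0$, and to $0$ if $t_n/\tau_{n,j}\to\infty$.*

Among such stocks, one with a higher beta is sold out first with probability tending to one, however small its $A_j$.

**Proposition 3 (The price of a deadline).** *Assume (H). Let $\tilde w$ solve (1) for another horizon and other terminal costs. The difference of certainty equivalents $\frac1k\ln(\tilde w_q(0)/w_q(0))$ is bounded in $q$. Along balanced sequences it converges to a limit that does not depend on the sequence.*

For fixed $A$ and large $n$ the first quotes are negative, a limitation of the model already discussed in [8]. When all the $b_i$ are infinite, however, the law of the inventory does not involve $A$. Theorems 2 and 3 and Proposition 2 then also hold for $A_i$ growing with $n$. By Lemma 1(d) below, taking $A_i\ge Cn^2$ keeps all quotes positive on $[0,T']$.

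## 4. Special cases

### 4.1 One stock

For $d=1$ and $\Sigma=\sigma^2$, Theorem 1 gives
$$\delta^*(t,q)=\frac1k\ln\frac{2A}{(k+\gamma)\gamma\sigma^2q^2}+O\left(\frac{\ln^2q}{q}\right).$$
This is the leading term of the long-horizon quote of [8, Proposition 2], obtained here at a fixed horizon. We have $\omega=3$, and the limiting variance is $L/3$, as for Kingman's coalescent [6].

### 4.2 A solvable pair

The proofs of the three theorems use the terminal condition only through Lemma 1(a). They therefore also apply to the positive time-independent solution of the equations in (1), which exists when $R(q)>0$ for all $q\ne0$.

Take two driftless stocks with equal variances and correlation $-1/2$. The formula in [13, Section 1.3] then gives
$$\frac{L\Lambda_i}{|q|^2}=4x_i^3=\tfrac12+3\left(x_i-\tfrac12\right)+O\left((x_i-\tfrac12)^2\right).$$
This agrees with Theorem 1: on the vector $(1,-1)$, $K$ acts as $3$ and $P$ acts as $(1+5)/2=3$.

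### 4.3 Unbalanced portfolios

It is not enough that every position tends to infinity.

**Proposition 4 (A constituent of $\pi$ can be lost).** *Take two stocks with equal variances and correlation $\rho\in(1/2,1)$, so that $\pi=(\frac12,\frac12)$. There is a sequence $m_n\to\infty$ such that, starting from $(n,m_n)$, the probability of still holding the second stock at time $t$ tends to $0$ for every $t\in(0,T)$.*

## 5. Comparative statics

*Influence of $A$, $\mu$, $b$ and $T$.* None of them affects $\pi$, $L$ or $\omega$. In the regime of Theorem 2, liquidity appears in the prices instead: for $i,l\in I$, the difference $\delta^{i*}-\delta^{l*}$ tends in probability to $\frac1k\ln\frac{A_i\pi_l}{A_l\pi_i}$.

*Influence of $\gamma$ and $k$.* Increasing either parameter lowers $L$. The composition $\pi$ and the exponent $\omega$ are unchanged.

*Influence of the correlation.* Consider two stocks with correlation $\rho$ and volatility ratio $r=\sigma_2/\sigma_1\ge1$. If $\rho r>1$, then $\pi=(1,0)$ and $\beta_2=\rho r$. If $\rho r<1$, then $\pi$ is proportional to $(r^2-\rho r,\,1-\rho r)$, and the eigenvalues of $K$ are $1$ and $\frac{(r-\rho)(1-\rho r)}{r(1-\rho^2)}$. As Table 1 illustrates, memory lasts longest when the second stock is close to entering or leaving $\pi$.

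| $\rho$ | $\pi$ | $\omega$ | $\tau_n$ |
|---|---|---|---|
| 0 | (4/5, 1/5) | 3 | $n^{-2/3}$ |
| 0.25 | (7/8, 1/8) | 2.18 | $n^{-0.54}$ |
| 0.45 | (31/32, 1/32) | 1.33 | $n^{-0.25}$ |
| 0.75 | (1, 0) | 2 | $n^{-1/2}$ |

*Table 1: Dependence on $\rho$ for $r=2$ (decimals rounded).*

## Conclusion

With a common decay parameter, optimal limit-order liquidation turns a large balanced portfolio into the long-only minimum-variance portfolio. Under (H), all such liquidations then merge into one process, on a time scale whose exponent is read off the covariance matrix.

We have not treated different per-lot decay parameters, for which the system is no longer linear. We also leave open the loss of memory when (H) fails, and the classification of the limits of unbalanced portfolios.

## Appendix

**Proof of Proposition 1:**

Let $U=-e^{-\gamma(x+q\cdot s)}w_q^{-\gamma/k}$. The local terms of the Hamilton-Jacobi-Bellman equation add up to $-\frac\gamma k(\dot w_q/w_q-R(q))U$. The jump term of stock $i$ is maximal at $\delta^{i*}$, where it equals $-\frac\gamma k\eta_i(w_{q-e_i}/w_q)U$. The equation thus reduces to (1), and verification is [7, Theorem A.1]. ∎

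**Notation and preliminary estimates:**

Put $B=\frac{k\gamma}2\Sigma$ and $c=gL\pi$. Then
$$Bc=\beta,\qquad c'Bc=|c|,\qquad K=\mathrm{diag}(c)B.$$
By induction on $|q|$, $w_q(t)>0$ for $t<T$. Define
$$\lambda_i=\Lambda_i/g,\qquad z_i(t,q)=\frac1{\lambda_i(t,q+e_i)},\qquad D_i(q)=R(q)-R(q-e_i)=2(Bq)_i+O(1).$$
We mostly work with the chain $Q$ whose rates are the $\lambda_i$. Its space-time generator is
$$\mathcal Gf=\partial_tf+\sum_i\lambda_i\,\big(f(t,q-e_i)-f(t,q)\big).$$
Times are at most $T'$, where $T'<T$ is arbitrary, and $h=(T-T')/2$. Constants may depend on the model, on $T'$ and on $\varepsilon$, but not on $t$, $q$ or $n$. Only finitely many states are reachable from a given one, so Dynkin's formula always applies.

**Lemma 1.**

*(a) $|\dot w_q/w_q|\le C$. Hence $|\lambda(t,q)|=q'Bq+O(|q|)$, and $|\partial_t\ln\lambda_i|\le C$ when $q_i>0$.*

*(b) From any state at time $t_0<t$, we have $\mathbb P(|Q_t|\ge m)\le e^{-m}$ for all integers $m\ge C/(t-t_0)$. The same holds for $q_t$.*

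*(c) $\mathcal G\lambda_i=-D_i(q)\lambda_i$ and $\mathcal Gz_i=D_i(q+e_i)z_i-1_{q_i=0}$.*

*(d) $\lambda_i(t,q)\le Cq_i|q|$.*

*(e) If $|q|\le n/\varepsilon$, $q_i\ge\varepsilon n$ and $n$ is large, then $z_i(0,q)\le C/n^2$.*

*(f) From a common initial state, $d_{TV}\big((q_r)_{r\le t},(Q_{gr})_{r\le t}\big)\le C\sqrt t$ for $gt\le T'$.*

The identities in (c) describe the removal and the addition of one lot, in the spirit of Widom's insertion formula [15].

*Proof.* We begin with a comparison that is standard for coalescents. Suppose a decreasing chain has total jump rate at least $a|q|^2$ whenever $|q|\ge m$. The time it takes to fall below level $m$ is then stochastically dominated by $\sum_{l\ge m}E_l/(al^2)$, where the $E_l$ are independent standard exponentials. The exponential moment of order $am^2/2$ of this sum is $\prod_{l\ge m}(1-m^2/(2l^2))^{-1}\le e^{2m}$. After a time $\tau$, therefore,
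$$\mathbb P(\text{level}\ge m)\le\exp(2m-am^2\tau/2).\tag{2}$$

(a) Choose $r_0,a>0$ such that $\bar R=R+r_0\ge a|q|^2$. Define $\bar w_0=1$ and $\bar R(q)\bar w_q=\sum_i\eta_i\bar w_{q-e_i}$ for $q\neq0$. Then $\bar w_q\ge(C|q|^2)^{-|q|}$. Let $\bar Q$ have jump rates $\eta_i\bar w_{q-e_i}/\bar w_q$, which add up to $\bar R(q)$ for $q\ne0$, and kill it at rate $r_0$ when it is at $0$.

By (1), the function $\varphi_q(\tau)=e^{-r_0\tau}w_q(T-\tau)/\bar w_q$ solves the backward equation of $\bar Q$. So does $\varphi'$. Hence
$$\varphi_q(\tau)=\mathbb E_q[\varphi_{\bar Q_\tau}(0)],\qquad\varphi'_q(\tau)=\mathbb E_q[\varphi'_{\bar Q_\tau}(0)].$$
Both initial data are bounded by $(2+|q|)^{C(1+|q|)}$. By (2), $\varphi$ and $\varphi'$ are bounded uniformly in $q$ and $\tau\in[T-T',T]$. On the same range,
$$\varphi_q(\tau)\ge e^{-r_0T}\,\mathbb P\Big(\sum_{l\ge1}E_l/(al^2)\le T-T'\Big)>0.$$
This bounds $\dot w_q/w_q$, and it also gives
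$$1/C\le w_q(t)/\bar w_q\le C.\tag{3}$$
The other claims follow from $|\lambda|=R-\dot w_q/w_q$ and the definition of $\lambda_i$.

(b) By (a), inequality (2) applies to both chains for all $m$ above a fixed level, with a suitable $a$.

(c) For any family $f_q(t)$, equation (1) gives
$$\mathcal G(f/w)=\frac1{w_q}\Big(\dot f_q-R(q)f_q+\sum_{j:q_j>0}\eta_jf_{q-e_j}\Big).\tag{4}$$
Take $f_q=\eta_iw_{q-e_i}$, then $f_q=w_{q+e_i}/\eta_i$, and use (1) again.

(d) Start from $q\ne0$ at time $t$. Since $|D_i(Q_r)|\le C|q|$, part (c) shows that $\mathbb E\lambda_i(r,Q_r)$ lies between the two numbers $\lambda_i(t,q)e^{\pm C|q|(r-t)}$. At most $q_i$ lots of stock $i$ can be sold, so
$$q_i\ge\int_t^{t+h}\mathbb E\lambda_i(r,Q_r)\,dr\ge\frac{\lambda_i(t,q)}{C|q|}.$$

(e) Start from $q+e_i$ at time $0$. By (b), there is a time $t=C/n$ with $\mathbb E|Q_t|\le\varepsilon n/2$. At least $\varepsilon n/2$ lots of stock $i$ have then been sold on average. The upper bound on $\mathbb E\lambda_i$ just obtained gives $\varepsilon n/2\le Ct\,\lambda_i(0,q+e_i)$.

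(f) The relative entropy of a point process with intensities $a_i$ with respect to one with intensities $a_i'$ is
$$\mathbb E\int\sum_i\Big(a_i\ln\frac{a_i}{a'_i}-a_i+a'_i\Big)dr\le\mathbb E\int\sum_i\frac{(a_i-a'_i)^2}{a'_i}\,dr.\tag{5}$$
Take $a_i=g\lambda_i(gr,Q_{gr})$ and $a'_i=g\lambda_i(r,Q_{gr})$. By (a) and (d), the last integrand is at most $Cr^2|Q_{gr}|^2$, whose mean is bounded by (b). Pinsker's inequality concludes. ∎

**Proof of Theorem 1:**

Fix $\kappa\ge2|c|$, on which constants may now depend. Start $Q$ from $q$ at a time $t_0\le T'$, and run it until $t_1=t_0+h$. Lemma 1 applies with $T'+h$ in place of $T'$. Choose $u_0\in(0,\kappa]$ with $u_0|q|\le\kappa$, and set
$$u=u_0+t-t_0,\qquad s=\ln(u/u_0),\qquad \xi=uQ_t-c,\qquad y=u^2\lambda(t,Q_t)-c.$$
We index $\xi$ and $y$ by $s$, and write $u_1$, $\bar s$ for the values of $u$, $s$ at $t_1$. Since $u|Q_t|\le\kappa+(t-t_0)|Q_t|$, Lemma 1(b) gives, for some constant $\kappa'\ge\kappa+h$,
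$$\mathbb E|uQ_t|^p\le C_p\quad(p\ge1),\qquad \mathbb E\big[|Q_t|^3;\ u|Q_t|>\kappa'\big]\le C.\tag{6}$$

*Step 1: an energy estimate.* Let $\ell(u)=\ln(e+1/u)$ and $\chi^2=|\xi_0|^2+u_0\ell(u_0)$. We claim that
$$\int_0^{\bar s}e^{-s}\,\mathbb E|\xi_s|^2\,ds\le C\chi^2.\tag{7}$$

The density of a path is the product of its jump rates times $\exp(-\int|\lambda|dt)$. Since $|\lambda|=R-\dot w/w$, the factors $w$ telescope. Given $Q_{t_1}=p$, the sale times therefore have a density proportional to $\exp(-\int_{t_0}^{t_1}R(Q_t)dt)$.

Let $m=\frac k2B^{-1}\mu$. Up to a deterministic term,
$$R(Q_t)=(Q_t-c/u-m)'B(Q_t-c/u-m)+2\beta\cdot Q_t/u.$$
Let $\mathcal E$ be the time integral of the quadratic form on the right. The conditional law is then proportional to $e^{-\mathcal E}d\mathbb P^\circ$. Under $\mathbb P^\circ$ the sale times are independent, and the $q_i-p_i$ sale times of stock $i$ have a density proportional to $u^{-2\beta_i}$. Since $\mathcal E$ and $e^{-\mathcal E}$ are negatively correlated,
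$$\mathbb E[\mathcal E\mid Q_{t_1}=p]\le\mathbb E^\circ[\mathcal E].$$

Under $\mathbb P^\circ$, $Q^i_t-p_i$ is binomial with parameters $q_i-p_i$ and
$$F_i=\frac{u^{1-2\beta_i}-u_1^{1-2\beta_i}}{u_0^{1-2\beta_i}-u_1^{1-2\beta_i}}\le\frac{u_0}u.$$
For $i\in I$ we also have $F_i\ge u_0/u-u_0/u_1$, while $c_i=0$ for $i\in J$. In both cases the mean of $Q^i_t$ is within $|\xi_0|/u+|p|+C$ of $c_i/u$, and its variance is at most $\kappa/u$. Hence
$$\mathbb E^\circ[\mathcal E]\le C\big(|\xi_0|^2/u_0+\ell(u_0)+|p|^2\big).$$
We average over $p$, using $\mathbb E|Q_{t_1}|^2\le C$. Since $\int|Q_t-c/u|^2dt=u_0^{-1}\int e^{-s}|\xi_s|^2ds$, this proves (7).

*Step 2: a first bound on $y$.* By Lemma 1(c),
$$u\,\mathcal G\xi=\xi-y,\qquad u\,\mathcal Gy_i=2(c_i+y_i)\big(1-\beta_i-(B\xi)_i+O(u)\big).\tag{8}$$
We claim that
$$|y_0|\le C\chi.\tag{9}$$
For the coordinates in $J$ this follows from Lemma 1(d). For $i\in I$, (8) and Lemma 1(d) give $|u\mathcal Gy_i|\le C|uQ|^2(|\xi|+u)$.

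Let $s_*=\ln(1+h/\kappa)\le\bar s$. On $[0,s_*]$ we have $u\le C\chi$. By (6), (7) and the Cauchy-Schwarz inequality, $\mathbb Ey^i_s=y^i_0+O(\chi)$ on that interval. The first equation of (8) then gives $\mathbb E\xi^i_s=-sy_0^i+O(\chi)$. Integrating over $[0,s_*]$ and using (7) once more yields (9).

*Step 3: the linear term.* As in the usual analysis of turnpikes (see [14]), we isolate the unstable directions with a Riccati equation. Let $\Delta=2\,\mathrm{diag}(\beta_i-1)$. Block by block, one checks that
$$(P-\Delta)P=P+2K.$$
Put $\zeta=y-P\xi$. Since $c_i(1-\beta_i)=0$, (8) becomes
$$u\,\mathcal G\zeta=(P-\Delta)\zeta+N,\qquad|N|\le C\big(|y||\xi|+u|c+y|\big).$$
The matrix $P-\Delta$ is block triangular. Its $J$-block is the identity, and its $I$-block has eigenvalues larger than $1$. Thus $\|e^{-(P-\Delta)s}\|\le Ce^{-s}$, and Dynkin's formula gives
$$|\zeta_0|\le Ce^{-\bar s}\,\mathbb E|\zeta_{\bar s}|+C\int_0^{\bar s}e^{-s}\,\mathbb E|N_s|\,ds.$$

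The first term is $O(u_0)$ by (6). On $\{u|Q_t|\le\kappa'\}$ we apply (9) at the point $(t,Q_t,u)$, with $(T'+h,\kappa')$ in place of $(T',\kappa)$. This gives $|N|\le C(|\xi|^2+u\ell(u))$. On the complement $|N|\le C|uQ_t|^3$, which contributes $O(u^3)$ to the mean by (6). Now use (7) and $\int_0^{\bar s}e^{-s}u\ell(u)ds\le Cu_0\ell(u_0)^2$. Dropping the index $0$, we obtain
$$\big|u^2\lambda(t,q)-c-P(uq-c)\big|\le C\big(|uq-c|^2+u\ell(u)^2\big)\tag{10}$$
for $t\le T'$, $u\le\kappa$ and $u|q|\le\kappa$.

If $u|q|>\kappa$, then $|uq-c|\ge u|q|/2$, and (10) follows from Lemma 1(d). So (10) holds for all $q$. Theorem 1 is the case $u=|c|/|q|$. ∎

**Proof of Theorem 2:**

From now on $T'=T/2$, $t_0=0$ and $u_0=1/n$, and $Q$ starts from $q^n_0$. Thus $u=t+1/n$ and $s=\ln(nu)$. The moment bounds in (6) hold on $[0,T/2]$. Define
$$\Phi(t,q)=\sum_{i\in I}c_i\ln\frac{c_iz_i(t,q)}{u^2}+2(u|q|-|c|).$$
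This function has three properties:

- $\Phi\ge-C$, because $z_i/u^2\ge C^{-1}(u|q|+u)^{-2}$ by Lemma 1(d).
- $\Phi(0,q^n_0)\le C$, by Lemma 1(e).
- $|\Phi|\le C(|\xi|+\sqrt u)$ when $|\xi|+u$ is small, by (10) at the points $q+e_i$.

By concavity and Lemma 1(c), $\mathcal G\ln z_i\le\mathcal Gz_i/z_i\le2(Bq)_i+C$. With Lemma 1(a), this gives
$$\mathcal G\Phi\le2c'Bq-\frac{2|c|}u+2|q|-2u\,q'Bq+C(1+u|q|).$$
Now $|q|\le\beta\cdot q=c'Bq$ and $|c|=c'Bc$. Therefore
$$\mathcal G\Phi\le-\frac2u\,\xi'B\xi+C(1+u|q|).\tag{11}$$
Dynkin's formula and the first two properties yield, uniformly in large $n$,
$$\mathbb E\int_0^{T/2}|\xi|^2\,\frac{dt}u\le C.\tag{12}$$

Fix a small $\alpha>0$. Let $\sigma$ be the first time $t$ at which $|\xi|\le\alpha$. Let $\sigma'$ be the first such time after $2t_n$, capped at $\sqrt{t_n}$. The integrals of $dt/u$ over $[0,t_n/2]$ and over $[2t_n,\sqrt{t_n}]$ both tend to infinity. By (12), $\sigma\le t_n/2$ and $\sigma'<\sqrt{t_n}$ with probability tending to one.

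We apply (11) between $\sigma$ and $\sigma'$, and use the first and third properties of $\Phi$:
$$\mathbb E\left[1_{\sigma\le t_n/2}\int_{t_n/2}^{2t_n}|\xi|^2\frac{dt}u\right]\le C\alpha+o(1).$$
Since $\alpha$ is arbitrary, the function $r\mapsto t_nQ_{rt_n}$ converges to $c/r$ in $L^2([\frac12,2])$, in probability. Its coordinates are monotone and the limit is continuous, so $t_nQ_{t_n}\to c$ in probability.

Applying this to $gt_n$ and using Lemma 1(f), we get $t_nq^n_{t_n}\to c/g=L\pi$ in probability. Lemma 1(b) provides uniform integrability. ∎

**Proof of Theorem 3 and Proposition 2:**

We write $O_P$ for bounds that hold up to a random factor which is tight as $n\to\infty$. Put $\theta=(\omega-1)/2>0$ and $H=P-\mathrm{Id}$. The $I$-block of $H$ is diagonalizable with eigenvalues at least $\theta$. The $J$-block is diagonal with entries at least $2\theta$. Hence $|e^{-Hs}x|\le Ce^{-\theta s}|x|$. Note also that
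$$e^{-\theta s}/\sqrt u=(\tau_n/u)^{\omega/2}.\tag{13}$$
By (8) and (10),
$$d\xi=-(H\xi+\zeta)\,ds+dM,\qquad|\zeta|\le C(|\xi|^2+u^{2/3}).$$
Here $M$ is a martingale started at $0$, with jumps of size $u$ and $d\langle M\rangle=u\,\mathrm{diag}(c+y)\,ds$. By (6), $\mathbb E|M_s|^2\le Cu$. Doob's inequality on dyadic intervals of $u$ shows that $M^*=\sup_s|M_s|u^{-1/3}$ is bounded in $L^2$.

*Step 1: stability.* Use the norm $\|x\|=\sup_{r\ge0}e^{\theta r}|e^{-Hr}x|$, for which $\|e^{-Hr}\|\le e^{-\theta r}$. The function $f=\|\xi-M\|$ is absolutely continuous. On $\{M^*\le m\}$ it satisfies
$$f'\le-\theta f+C_1f^2+C_mu^{1/3},$$
where $C_1$ does not depend on $m$. Let $\alpha=\theta/(8C_1)$ and suppose that $f(s_1)\le\alpha$. As long as $f\le2\alpha$, we have
$$f(s)\le f(s_1)e^{-3\theta(s-s_1)/4}+3C_mu^{1/3}.\tag{14}$$
Hence $f$ stays below $2\alpha$, and (14) holds, until $u$ reaches a small constant $u_m$.

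Take for $s_1$ the first time at which $\|\xi\|\le\alpha/2$. It is tight by (12). On $\{s_1\le m,\ M^*\le m\}$ we have $f(s_1)\le\alpha$ for large $n$. On the same event, the monotonicity of $Q$ bounds $|\xi|$ by a constant depending on $m$, both before $s_1$ and after $u$ reaches $u_m$. Thus, uniformly in $t\le T/2$,
$$|\xi_s|=O_P\big(e^{-3\theta s/4}+u^{1/3}\big).\tag{15}$$

*Step 2: fluctuations.* Let $Z_s=\int_0^se^{-H(s-r)}dM_r$. Integration by parts gives $\sup_{r\le s}|Z_r|\le C\sup_{r\le s}|M_r|$, which is $O_P(\sqrt u)$ at any deterministic $s$. By Duhamel's formula and (15),
$$\xi_s=e^{-Hs}\xi_0+Z_s-\int_0^se^{-H(s-r)}\zeta_r\,dr=Z_s+O_P\big(e^{-\theta s}+u^{2/3}\big).\tag{16}$$

Let $t\to0$ with $t/\tau_n\to\infty$. By (13), the last term is $o_P(\sqrt u)$. The variable $Z_s/\sqrt u$ is the terminal value of a martingale with jumps $O(\sqrt u)$ and terminal bracket
$$\int_0^se^{-r}e^{-Hr}\,\mathrm{diag}(c+y_{s-r})\,e^{-H'r}dr.$$
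For each $r$, $y_{s-r}\to0$ in $L^1$, by (6), (10) and (15). The bracket therefore converges in $L^1$ to the same integral over $[0,\infty)$ with $y=0$. Since $K_{II}\mathrm{diag}(c_I)$ is symmetric, this limit is supported on the $I$-block, where it equals
$$\Gamma=(\mathrm{Id}+2H_{II})^{-1}\mathrm{diag}(c_I)=\Omega^{-1}\mathrm{diag}(c_I).$$
Vanishing jumps and convergence of the bracket to a constant imply convergence to a Gaussian law [9, Chapter VIII].

Since $\omega\le3$, we have $nt^{3/2}\to\infty$, so $c/u-c/t=o(t^{-1/2})$ and $c/u^2-c/t^2=o(t^{-3/2})$. Using (10) and (16) on $[t,2t]$ for the second claim, we conclude that
$$\sqrt t\,(Q_t-c/t)\Rightarrow\mathcal N(0,\Gamma),\qquad\sup_{t\le r\le2t}\left|\lambda(r,Q_r)-c/r^2\right|=O_P(t^{-3/2}).\tag{17}$$
With Lemma 1(f), the first claim at time $gt_n$ gives the Gaussian limit in (ii).

*Step 3: the stocks in $J$.* By (15), $\int|\xi|ds=O_P(1)$. Hence, uniformly in $t\le T/2$,
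$$\Theta_t:=\int_0^tD_j(Q_r)\,dr=2\beta_js+O_P(1).$$
By Lemma 1(c) and (d), $\lambda_j(t,Q_t)e^{\Theta_t}$ is a nonnegative martingale with initial value $O(n^2)$. The maximal inequality gives, uniformly in $t$,
$$\lambda_j(t,Q_t)=O_P\big(n^2(nu)^{-2\beta_j}\big).$$
At $t=T/2$ this tends to $0$, by (H). Now $Q_{T/2}$ is tight, and $\lambda_j(T/2,q)>0$ when $q_j>0$. Therefore $\mathbb P(Q^j_{T/2}>0)\to0$. Moreover,
$$\int_t^{T/2}\lambda_j(r,Q_r)\,dr=O_P\big((\tau_{n,j}/u)^{2\beta_j-1}\big).$$
If $t/\tau_{n,j}\to\infty$, this compensator tends to $0$ in probability. By Lenglart's inequality, so does the number of sales of stock $j$ in $(t,T/2]$. Hence $\mathbb P(Q^j_t>0)\to0$. This conclusion needs no lower bound on $q_0^{n,j}$.

Suppose now that $q^{n,j}_0\ge\varepsilon n$. By Lemma 1(c) and (e), $z_j(t,Q_t)e^{-\Theta_t-2B_{jj}t}$ is a nonnegative supermartingale with initial value $O(n^{-2})$. With Lemma 1(d),
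$$\frac1{Q^j_t+1}\le C(|Q_t|+1)\,z_j(t,Q_t)=O_P\big((u/\tau_{n,j})^{2\beta_j-1}\big).$$
So $Q^j_t\to\infty$ in probability if $t/\tau_{n,j}\to0$. Proposition 2 follows from Lemma 1(f), since by monotonicity we may assume that $t_n\to0$.

*Step 4: total variation.* Consider two balanced sequences, taken at indices $n'\ge n\to\infty$, and the associated chains $Q$ and $\tilde Q$. Let $t\to0$ with $t/\tau_n\to\infty$. Both chains satisfy (17). Since $\tau_{n,j}\le\tau_n$, neither holds a stock of $J$ at time $t$, with probability tending to one.

Fix $a\in(0,1)$. Take independent Poisson processes on $(t,(1+a)t]$ with intensities $c_i/r^2$, independent of the chains, and let $\Pi$ be the vector of their total counts. By (17),
$$\mathcal I=\int_t^{(1+a)t}\sum_{i\in I}\frac{(\lambda_i(r,Q_r)-c_i/r^2)^2}{c_i/r^2}\,dr\le a\cdot O_P(1),$$
with a random factor independent of $a$.

Condition on a value of $Q_t$ with no stock of $J$. Modify the sales process by switching its intensities to $c_i/r^2$ once the running integral reaches $\sqrt a$. By (5), the modified process has relative entropy at most $\sqrt a$ with respect to the Poisson processes. It differs from the true one only if $\mathcal I\ge\sqrt a$. Therefore
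$$\lim_{a\to0}\ \limsup_{n\to\infty}\ d_{TV}\big(Q_{(1+a)t},\,Q_t-\Pi\big)=0,$$
and the same holds for $\tilde Q$.

By (17), we can couple $Q_t$ and $\tilde Q_t$ so that $\sqrt t\,|Q_t-\tilde Q_t|\to0$ in probability. Shifting a Poisson variable of mean $m$ by one changes its law by at most $m^{-1/2}$ in total variation, and $\mathbb E\Pi_i\ge ac_i/(2t)$. So $d_{TV}(Q_t-\Pi,\tilde Q_t-\Pi)\to0$ for each $a$.

The distance between the laws of the two chains does not increase with time. Hence $d_{TV}(Q_{2t},\tilde Q_{2t})\to0$. Replacing $t$ by $gt/2$ and using Lemma 1(f), we obtain
$$d_{TV}(q^n_t,\tilde q^{n'}_t)\to0.\tag{18}$$

By the Markov property, the laws of the paths after any fixed positive time form a Cauchy sequence, whose limit does not depend on the balanced sequence. These limits are consistent and define $q^\infty$. To finish (ii), apply (18) with $n'$ so large that $d_{TV}(q^{n'}_{t_n},q^\infty_{t_n})\le1/n$.

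The bound of Lemma 1(b) passes to $q^\infty$ and gives convergence of the means. Given times $t_l\to0$, choose $n_l$ so large that $n_lt_l\to\infty$ and $|\mathbb Eq^{n_l}_{t_l}-\mathbb Eq^\infty_{t_l}|\le1$. Theorem 2 then shows that $t_l\,\mathbb Eq^\infty_{t_l}\to L\pi$. This proves (i).

*Step 5: sharpness.* If $\omega=2\beta_j-1$ for some $j\in J$, compare $(n,\dots,n)$ with the same portfolio without stock $j$. Proposition 2 gives (iii).

Otherwise $\theta$ is an eigenvalue of $H$. Let $\phi$ be a corresponding left eigenvector. Since $\theta$ is not an eigenvalue of $H_{JJ}$, we have $\phi_I\ne0$. Choose $x\in\mathbb R^I$ with $\phi\cdot x=1$. For a small $a>0$, consider the two balanced sequences $\lfloor n(c\pm ax)\rfloor$.

Let $t/\tau_n\to0$. Inequality (14) holds with $s_1=0$ and $f(0)\le Ca$. Inserting it in the first equality of (16) gives
$$\left|e^{\theta s}\phi\cdot\xi_s\mp a\right|\le Ca^2+O(1/n)+O_P\big(e^{\theta s}\sqrt u\big),$$
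where $C$ is deterministic and independent of $a$. The last term tends to $0$ by (13). Fix $a$ with $Ca<1/2$. The sign of $\phi\cdot(uQ_t-c)$ then identifies the initial portfolio with probability tending to one. Lemma 1(f) transfers this to the optimal inventory. ∎

**Proof of Proposition 3:**

The family $\bar w$ in (3) depends on neither $T$ nor $b$. For a fixed $t$ smaller than both horizons, the ratio $\tilde w_q(t)/w_q(t)$ therefore lies between two positive constants. Taking $t=0$ gives the first claim. For $t>0$, (4) gives
$$\frac{\tilde w_q(0)}{w_q(0)}=\mathbb E_q\left[\frac{\tilde w_{Q_t}(t)}{w_{Q_t}(t)}\right].$$
By Step 4 above, the law of $Q_t$ converges in total variation along balanced sequences, to a limit that does not depend on the sequence. ∎

**Proof of Proposition 4:**

Fix $m\ge1$ and $t\in(0,T/2]$, and start $Q$ from $(n,m)$. When $q_2\le m$, Lemma 1(a) gives
$$\mathcal G\,\frac1{1+|q|}\le\frac{B_{11}q_1+C_m}{1+|q|}.$$
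Hence $(1+|Q_t|)^{-1}\exp(-B_{11}\int_0^tQ^1_rdr-C_mt)$ has mean at most $1/n$. Since $Q_t$ is tight,
$$\exp\Big(-B_{11}\int_0^tQ^1_r\,dr\Big)=O_P(1/n).$$
Next, $D_2(q)\ge2\rho B_{11}q_1-C$, and the martingale $\lambda_2\exp(\int D_2)$ has initial value $O(n)$ by Lemma 1(d). Therefore
$$\lambda_2(t,Q_t)=O_P(n^{1-2\rho}),$$
which tends to $0$. As in Step 3, tightness of $Q_t$ implies $\mathbb P(Q^2_t>0)\to0$.

For any $t\in(0,T)$ and all small $t'>0$, monotonicity and Lemma 1(f) give
$$\mathbb P(q^2_t>0)\le\mathbb P(Q^2_{gt'}>0)+C\sqrt{t'}.$$
So $\mathbb P(q^2_t>0)\to0$ for each fixed $m$ and $t$. It remains to let $m_n\to\infty$ slowly enough that, starting from $(n,m_n)$, we have $\mathbb P(q^2_{1/m_n}>0)\le1/m_n$ for large $n$. ∎

## References

[1] R. Almgren and N. Chriss. Optimal execution of portfolio transactions. *Journal of Risk*, 3(2):5–39, 2000.

[2] M. Avellaneda and S. Stoikov. High-frequency trading in a limit order book. *Quantitative Finance*, 8(3):217–224, 2008.

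[3] A. Barzykin, R. Boyce, E. Neuman and S. Tuschmann. Optimal execution with passive market impact. arXiv:2607.28323, 2026.

[4] E. Bayraktar and M. Ludkovski. Liquidation in limit order books with controlled intensity. *Mathematical Finance*, 24(4), 2014.

[5] P. Bergault, D. Evangelista, O. Guéant and D. Vieira. Closed-form approximations in multi-asset market making. *Applied Mathematical Finance*, 28(2), 2021.

[6] R. C. Griffiths. Asymptotic line-of-descent distributions. *Journal of Mathematical Biology*, 21, 1984.

[7] O. Guéant and C.-A. Lehalle. General intensity shapes in optimal liquidation. *Mathematical Finance*, 25(3), 2015. arXiv:1204.0148.

[8] O. Guéant, C.-A. Lehalle and J. Fernandez-Tapia. Optimal portfolio liquidation with limit orders. *SIAM Journal on Financial Mathematics*, 3(1), 2012. arXiv:1106.3279.

[9] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Second edition, Springer, 2003.

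[10] J. F. C. Kingman. The coalescent. *Stochastic Processes and their Applications*, 13, 1982.

[11] P. Kratz and T. Schöneborn. Portfolio liquidation in dark pools in continuous time. *Mathematical Finance*, 25(3), 2015.

[12] A. E. Kyprianou, L. Peñaloza and T. Rogers. The replicator coalescent. arXiv:2207.00998, 2022.

[13] N. O'Connell. Discrete Whittaker processes. arXiv:2211.05718, 2022.

[14] E. Trélat and E. Zuazua. The turnpike property in finite-dimensional nonlinear optimal control. *Journal of Differential Equations*, 258, 2015.

[15] B. Widom. Some topics in the theory of fluids. *Journal of Chemical Physics*, 39, 1963.

[16] F. Yu. Explicit signal-adaptive sequential optimal execution quotes. arXiv:2605.24242, 2026.
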